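\documentclass[12pt]{article}
\usepackage[paper=a4paper,margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\setlist{nosep}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scheme}[theorem]{Scheme}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ham}{\mathcal{H}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Qbf}{\mathbf{Q}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\Rbf}{\mathbf{R}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\lin}{_{\mathrm{lin}}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\qsum}[1]{\langle #1 \rangle}
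\allowdisplaybreaks

\title{Sharp order barriers for the outputs of QSR-dissipative time discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time discretization with a discrete power balance exchanges energy through a few input and output samples per step.
We ask how accurate these output samples can be.
We consider smooth QSR-dissipative systems that start at rest, satisfy nondegeneracy conditions, and are linear, lossless, or damped in one of two specified ways.
For $\nu$ point samples per step and inputs in the unit ball of $H^r$, $r\ge2\nu$, the best worst-case order among all exactly dissipative schemes is $\min\{r,p\}$, where
\[
 p=\frac{2\nu(r+2\rho)}{2\nu+2\rho-1}
\]
and $\rho\in[0,\infty]$ measures how weakly small, fast signals are damped.
The barrier holds for all sampling nodes.
With Gauss nodes it is attained, up to a constant if $p<r$ and up to a logarithmic factor otherwise.
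For the passive pendulum and $\nu=1$, we obtain $p=2$ without friction, $p=(2r+4)/3$ with linear friction, and $p=3(r+1)/(r+2)$ with cubic friction.
\end{abstract}

{\small\noindent\textbf{Keywords:} nonlinear systems, dissipative systems, time discretization, order barrier, quadratic supply rate\\
\textbf{AMS subject classifications:} 37M15, 65L20, 65L70, 93C10, 93C57}

\section{Introduction}

Dissipativity is useful largely because it survives interconnection~\cite{willems72}.
To keep this advantage in a simulation, one discretizes each component so that it satisfies a discrete dissipation inequality.
The other components then see only its discrete output, and the accuracy of this output matters as much as that of the state.

Karsai and Schulze~\cite{karsai26} recently constructed a discrete gradient scheme for nonlinear systems that are dissipative with respect to a quadratic supply rate~$s$; see~\cite{breiten25} for the passive case.
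Its iterates satisfy
\begin{equation}\label{eq:ks}
 \frac{\ham(z_{i+1})-\ham(z_i)}{\tau}
 =s(\overline u_i,\overline y_i)-|\overline\ell_i+\overline W_i\overline u_i|^2,
\end{equation}
and its states are second-order accurate away from critical points of the storage function~$\ham$.
The output $\overline y_i$ is defined so as to make~\eqref{eq:ks} true.
This suggests a question: \emph{if a scheme for a given system is exactly dissipative, how close can its outputs be to the true ones?}

Structure-preserving schemes with a higher order in the state are known for port-Hamiltonian systems, cf.~\cite{celledoni17,kotyczka19,mehrmann19,giesselmann25}.
Those of collocation type use $\nu$ port samples per step.
These samples are stage values, for which the usual error estimate has order $\nu+1$; see also~\cite{banjai19} for Runge--Kutta convolution quadrature.
The loss of passivity under sampling is estimated in~\cite{oishi10,xu18}, and it can be repaired by additional feedthrough~\cite{delasen05} or adaptive damping~\cite{hannaford02}.
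The closest negative results are Dahlquist's barrier $2$ for A-stable multistep methods~\cite{dahlquist63} and the Daniel--Moore barrier $2\nu$ for A-stable methods with $\nu$ implicit stages~\cite{wanner78}.
They concern linear methods with fixed coefficients that have to be stable for a whole class of problems.
They do not constrain a scheme that is tailored to one system, is nonlinear, or has a memory depending on the stepsize.
To our knowledge, the optimal order among all such schemes has not been published.

We determine this order for systems that start at rest and satisfy Assumptions~\ref{as:system} and~\ref{as:damping}.
The error is the worst-case discrete $L^2$ error of the output over the unit ball of inputs in $H^r$, $r\ge2\nu$.
Our results are the following.
\begin{itemize}
\item Every dissipative scheme with $\nu$ point samples per step has an error of at least $c\tau^{\min\{r,p\}}$, with $p$ as in~\eqref{eq:p}, cf.~Theorem~\ref{thm:barrier}.
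For a single lossless nonlinear system, $p$ is the Daniel--Moore number $2\nu$.
For damped systems, $p$ is larger and in general not an integer.
\item With Gauss nodes, there is a dissipative scheme with error $O(\tau^p+\tau^r|\log\tau|^{1/2})$ whose storage is $\ham+O(\tau^{2\nu})$ on the input class, cf.~Theorem~\ref{thm:upper}.
The scheme serves to prove sharpness: it solves a local initial value problem exactly in each step, and its parameters depend on the system and the input class.
\item The optimal order is not determined by the linearization.
Cubic friction in a pendulum raises it from $2\nu$ to a value that tends to $3\nu$ as $r\to\infty$, cf.~Example~\ref{ex:pendulum}.
We also find the optimal order for all four test problems of~\cite{karsai26}, started at rest.
\end{itemize}

Section~\ref{sec:setting} fixes the systems, the schemes, and the error measure.
The barrier is proved in Section~\ref{sec:barrier}, the matching scheme is analyzed in Section~\ref{sec:scheme}, and Section~\ref{sec:examples} contains the examples.
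Two classical tools are recalled in Appendix~\ref{app}.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean and the spectral norm, and $\norm{\cdot}_b$ for the $L^b$ norm on a time interval $(0,t)$ given by the context.
Signals are extended by zero to negative times, and $(\Ical u)(t)=\int_0^tu$.
The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.
The positive constants $c,C$ may depend on the system, the horizon~$T$, the smoothness~$r$, and the sampling rule, but not on the stepsize, the input, or the current time.

\section{Problem setting}\label{sec:setting}

\subsection{Dissipative systems}

On a fixed interval $[0,T]$, we study
\begin{equation}\label{eq:system}
 \dot z=f(z)+g(z)u,\quad z(0)=0,\qquad y=h(z)+k(z)u,
\end{equation}
with $z(t)\in\RR^n$ and $u(t),y(t)\in\RR^m$.
The supply rate is $s(u,y)=y\tp\Qbf y+2y\tp\Sbf u+u\tp\Rbf u$ with symmetric $\Qbf$ and $\Rbf$, so that
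\begin{equation}\label{eq:shift}
 s(u,y+e)=s(u,y)+2e\tp(\Qbf y+\Sbf u)+e\tp\Qbf e.
\end{equation}
As in~\cite{karsai26}, dissipativity is expressed by the Hill--Moylan equations~\cite{hill76} for a storage function $\ham\ge0$, a vector-valued function~$\ell$, and a matrix-valued function~$W$.
They amount to the identity
\begin{equation}\label{eq:balance}
 \nabla\ham(z)\tp\big(f(z)+g(z)u\big)=s\big(u,h(z)+k(z)u\big)-|\ell(z)+W(z)u|^2
\end{equation}
for all $z$ and $u$.
Along a trajectory we put $w=\ell(z)+W(z)u$ and $G=\ham\circ z$, so that $s(u,y)=\dot G+|w|^2$.
Further, let $A=Df(0)$, $B=g(0)$, $L=D\ell(0)$, and $P=\nabla^2\ham(0)$.

\begin{assumption}\label{as:system}
The functions $f,g,h,k,\ell,W$ and $\ham\ge0$ are of class $C^\infty$ and satisfy~\eqref{eq:balance}.
For each initial state and continuous input, the solution exists on $[0,T]$.
In addition,
\begin{enumerate}[(i)]
\item $f(0)=0$, $h(0)=0$, and $\ham(0)=0$,
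\item $\Qbf k(z)+\Sbf$ is invertible for all $z$,
\item $(A,B)$ is controllable, $B\tp PB$ is positive definite, and $Dh(0)\ne0$.
\end{enumerate}
\end{assumption}

Condition~(i) makes the origin a state of rest and implies $\nabla\ham(0)=0$ and $\ell(0)=0$.
Condition~(ii) is taken from~\cite{karsai26}.
The definiteness in~(iii) says that every input direction can store energy.

For integers $\nu\ge1$ and $r\ge2\nu$, which are fixed from now on, the input class is
\[
 \Ucal_r=\big\{u\in H^r((-\infty,T),\RR^m)\ \big|\ u(t)=0\text{ for }t\le0,\ \norm{u^{(r)}}_2\le1\big\}.
\]
This set is compact in the supremum norm, so its trajectories lie in a fixed compact set.
Hence $u,\dots,u^{(r-1)}$ and $z,\dots,z^{(r)}$ are uniformly bounded, while $z^{(r+1)}$ and $w^{(r)}$ are uniformly bounded in $L^2$.
We denote by $z\lin$ the solution of $\dot z\lin=Az\lin+Bu$, $z\lin(0)=0$, and set $w\lin=Lz\lin+W(0)u$.
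If $u\in\Ucal_r$ or $\norm{u}_1$ is small, Gr\"onwall's lemma gives, on every interval $(0,t)$,
\begin{equation}\label{eq:gronwall}
 \norm{z}_\infty\lesssim\norm{u}_1,\qquad
 \norm{z-z\lin}_\infty\lesssim\int_0^t|z|\,(|z|+|u|)\lesssim\norm{u}_1^2.
\end{equation}

\subsection{The damping index}

The transfer function from $u$ to $w\lin$ is $\Xi(\lambda)=W(0)+L(\lambda I-A)^{-1}B$.
Its Smith--McMillan form at infinity~\cite[Ch.~3]{vardulakis91} reads
\[
 \Xi=E_1\begin{bmatrix}\operatorname{diag}(\lambda^{-\rho_1},\dots,\lambda^{-\rho_{m'}})&0\\0&0\end{bmatrix}E_2,
\]
where $0\le\rho_1\le\dots\le\rho_{m'}$ are integers and $E_1,E_2$ are real proper rational matrices with proper inverses.
We set $\rho\lin=\rho_m$ if $m'=m$, and $\rho\lin=\infty$ otherwise.
For $m=1$, this is the relative degree of~$\Xi$.

We need two consequences.
First, if $\rho\lin<\infty$, then $\Gamma\,\Xi=\lambda^{-\rho\lin}I$ for a proper rational matrix~$\Gamma$.
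Such a matrix acts causally and boundedly on $L^2(0,T)$, and thus
\begin{equation}\label{eq:leftinverse}
 \norm{\Ical^{\rho\lin}u}_2\lesssim\norm{w\lin}_2\qquad\text{on every interval }(0,t).
\end{equation}
Second, multiplying the last column of $E_2^{-1}$ by a suitable monic polynomial, we obtain polynomial vectors $U(\lambda)=v\lambda^d+\dots$ and $X(\lambda)=Bv\lambda^{d-1}+\dots$ with $v\ne0$, $d\ge1$, and
\begin{equation}\label{eq:UX}
 (\lambda I-A)X=BU,\qquad \deg\big(LX+W(0)U\big)\le d-\rho\lin.
\end{equation}
For $\rho\lin=\infty$, the last polynomial is zero.

\begin{assumption}\label{as:damping}
One of the following cases holds. It defines the \emph{damping index}~$\rho$.
\begin{enumerate}[(A)]
\item \emph{Linear systems:} $f,h,\ell$ are linear, $g,k,W$ are constant, and $\ham$ is quadratic. Then $\rho=\rho\lin$.
\item \emph{Damped linearization:} $\rho\lin<r$. Then $\rho=\rho\lin$.
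\item \emph{Superlinear damping:} $W=0$, and $|g(z)\tp\nabla\ham(z)|^\kappa\lesssim|\ell(z)|\lesssim|z|^\kappa$ near $z=0$ for an integer $\kappa\ge2$. Then $\rho=1+(\kappa-1)(r+\frac12)$.
\item \emph{Lossless systems:} $\ell=0$ and $W=0$. Then $\rho=\infty$.
\end{enumerate}
\end{assumption}

The definitions agree where the cases overlap, and either $\rho=0$ or $\rho\ge1$.
For a stepsize~$\tau$, we define the critical order and the critical frequency by
\begin{equation}\label{eq:p}
 p=\frac{2\nu(r+2\rho)}{2\nu+2\rho-1},\qquad \Omega=\tau^{-2\nu/(2\nu+2\rho-1)},
\end{equation}
with $p=2\nu$ and $\Omega=1$ if $\rho=\infty$.
In all cases,
\begin{equation}\label{eq:taup}
 \tau^p=\tau^{2\nu}\Omega^{2\nu-1-r}.
\end{equation}

\subsection{Dissipative discretizations}

A \emph{sampling rule} consists of nodes $0\le c_1<\dots<c_\nu\le1$ and positive weights $b_1,\dots,b_\nu$ with sum one.
Let $\tau=T/q$, $t_i=i\tau$, and $t_{ij}=t_i+c_j\tau$.
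For a family $(x_{ij})$ and $0\le N\le q$, set
\[
 \qsum{x}_N=\tau\sum_{i=0}^{N-1}\sum_{j=1}^\nu b_jx_{ij},\qquad \norm{x}_{\tau,N}^2=\qsum{|x|^2}_N.
\]
A function of time enters these expressions through its values at the points~$t_{ij}$.

\begin{definition}[dissipative discretization]\label{def:scheme}
A \emph{dissipative discretization} is a map from input families $(u_{ij})$ to output families $(y_{ij})$ with two properties.
The outputs of step $i$ depend only on the inputs of steps $0,\dots,i$.
Moreover, for each input family there are numbers $V_0=0$ and $V_1,\dots,V_q\ge0$ with
\begin{equation}\label{eq:discrete}
 V_{i+1}-V_i\le\tau\sum_{j=1}^\nu b_j\,s(u_{ij},y_{ij}),\qquad i=0,\dots,q-1.
\end{equation}
The \emph{optimal output error} for the given sampling rule is
\[
 \Ecal_r(\tau)=\inf\ \sup_{u\in\Ucal_r}\ \norm{(y_{ij}-y(t_{ij}))_{ij}}_{\tau,q},
\]
where $u_{ij}=u(t_{ij})$ and the infimum runs over all dissipative discretizations.
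\end{definition}

No restriction is placed on the discrete state space, the storage, or the dependence on~$\tau$.
The balance~\eqref{eq:ks} with midpoint samples gives~\eqref{eq:discrete} for $\nu=1$ and $V_i=\ham(z_i)$.
For quadratic~$\ham$, Gauss collocation gives~\eqref{eq:discrete} for every~$\nu$, cf.~\cite{kotyczka19}.

\section{The order barrier}\label{sec:barrier}

The obstruction is that the exact samples of a dissipative system need not be dissipative.
By the Euler--Maclaurin formula~\eqref{eq:EM}, the sum $\qsum{\dot G}_q$ is approximately $\sum_l\beta_l\tau^lG^{(l)}(T)$, where
\begin{equation}\label{eq:beta}
 \sum_{l\ge0}\beta_l\lambda^l=\frac{\lambda}{e^\lambda-1}\sum_{j=1}^\nu b_je^{c_j\lambda}.
\end{equation}
For midpoint samples, this is $G(T)-\frac{\tau^2}{24}\ddot G(T)+\dots$, which is negative if the trajectory passes through the state of rest at time~$T$ with $\ddot G(T)>0$.
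The next lemma shows that no sampling rule avoids this effect.
For a polynomial~$F$, let $\Lcal(F)=\sum_l\beta_lF^{(l)}(0)$.

\begin{lemma}\label{lem:negative}
There is a real polynomial $\Pi$ of degree at most $\nu$ with $\Lcal(\Pi^2)<0$.
\end{lemma}

\begin{proof}
On polynomials, the operator $F\mapsto\int_0^1F(\cdot+\theta)\,\mathrm d\theta$ has the symbol $(e^\lambda-1)/\lambda$.
Hence~\eqref{eq:beta} gives $\int_0^1\Lcal(F(\cdot+\theta))\,\mathrm d\theta=\sum_jb_jF(c_j)$.
For $F=\pi^2$ with $\pi(x)=\prod_j(x-c_j)$, the right-hand side vanishes.
Suppose that the quadratic form $\Pi\mapsto\Lcal(\Pi^2)$ is nonnegative on the polynomials of degree at most~$\nu$.
Then its zero set is a subspace containing $\pi(\cdot+\theta)$ for all $\theta\in[0,1]$.
Differentiating $\nu$ times in~$\theta$ shows that this subspace contains the constants.
This contradicts $\Lcal(1)=\beta_0=1$.
\end{proof}

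We now realize $\Pi$ by a pulse that is too short and too small to dissipate a comparable amount of energy.

\begin{theorem}[order barrier]\label{thm:barrier}
Let Assumptions~\ref{as:system} and~\ref{as:damping} hold and let $r\ge2\nu$.
For every sampling rule with $\nu$ nodes and all sufficiently small~$\tau$,
\[
 \Ecal_r(\tau)\gtrsim\tau^p+\tau^r.
\]
\end{theorem}

\begin{proof}
We first prove the bound $\tau^r$, which does not use dissipativity.

\paragraph{Aliasing}
By Assumption~\ref{as:system}(iii), there is $\varphi\in C_c^\infty((0,T),\RR^m)$ whose linear response $z_\varphi$ satisfies $Dh(0)z_\varphi\not\equiv0$.
Let $\sigma$ be smooth and $1$-periodic with mean one and $\sigma(c_j)=0$ for all~$j$.
For a small fixed $\alpha>0$, the input $u(t)=\alpha\tau^r\sigma(t/\tau)\varphi(t)$ lies in $\Ucal_r$ and has the same samples as the zero input.
An integration by parts and~\eqref{eq:gronwall} give $y(t_{ij})=\alpha\tau^r(Dh(0)z_\varphi(t_{ij})+O(\tau))$.
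Thus every scheme has an error of at least $c\tau^r$ for one of these two inputs.
If $\rho=0$, then $p>r$ and the proof is complete.
From now on let $\rho\ge1$, so that $\tau\Omega\to0$ as $\tau\to0$.

\paragraph{A pulse for the linearization}
For constants $\alpha\in(0,1]$ and $K\ge\max\{1,2/T\}$ to be chosen, put
\[
 \omega=K\Omega,\qquad Z=\alpha\omega^{-r-1/2},\qquad \varepsilon=Z(\tau\omega)^\nu.
\]
We take $\tau$ so small that $1\le\omega\le1/\tau$.
Until $\alpha$ and $K$ are fixed, implied constants do not depend on them.
Let $\chi$ be smooth with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[-\frac12,\infty)$.
With $\Pi$ from Lemma~\ref{lem:negative} and $U,X,d$ from~\eqref{eq:UX}, choose a polynomial $\Pi_1$ with $\Pi_1^{(d-1)}=\Pi$ and define
\[
 \zeta(t)=\varepsilon\tau^{d-1}\chi\big(\omega(t-T)\big)\,\Pi_1\Big(\frac{t-T}{\tau}\Big),\qquad
 u_\circ=U(\partial_t)\zeta,\qquad z_\circ=X(\partial_t)\zeta.
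\]
On $[0,T]$, these functions vanish outside $J=[T-1/\omega,T]$, and $z_\circ$ is the linear response to~$u_\circ$.
Since $\deg\Pi_1\le\nu+d-1$ and $\tau\omega\le1$, the function $\varepsilon\tau^{d-1}\Pi_1((t-T)/\tau)$ is a polynomial in $\omega(t-T)$ with coefficients $O(Z\omega^{1-d})$.
Therefore $|\zeta^{(l)}|\lesssim Z\omega^{l+1-d}$ for each fixed~$l$, and
\begin{equation}\label{eq:pulse}
 |u_\circ^{(l)}|\lesssim Z\omega^{l+1},\qquad |z_\circ|\lesssim Z,\qquad |Lz_\circ+W(0)u_\circ|\lesssim Z\omega^{1-\rho\lin}.
\end{equation}
The last quantity is zero if $\rho\lin=\infty$.

\paragraph{Correction of the final state}
By controllability, there are $\varphi_1,\dots,\varphi_n\in C_c^\infty((0,T/2),\RR^m)$ whose linear responses at time $T$ are the unit vectors.
Consider $u=u_\circ+\sum_l\xi_l\varphi_l$ for small $\xi\in\RR^n$.
Since $\norm{u_\circ}_1\lesssim Z$, estimate~\eqref{eq:gronwall} gives $z(T)=z_\circ(T)+\xi+R(\xi)$, where $R$ is continuous and $|R(\xi)|\lesssim(Z+|\xi|)^2$.
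For small~$\alpha$, Brouwer's theorem yields $\xi=-R(\xi)$ with $|\xi|\lesssim Z^2$, and then $z(T)=z_\circ(T)$.
In case~(A) we have $\xi=0$.
As $\norm{u^{(r)}}_2\lesssim Z\omega^{r+1/2}+Z^2\lesssim\alpha$, we can fix~$\alpha$, independently of~$K$, such that $u\in\Ucal_r$.

Outside~$J$, the functions $u$, $z$, and their derivatives are $O(Z^2)$.
On~$J$ we have $u=u_\circ$ and $|z-z_\circ|\lesssim Z^2$, and differentiating~\eqref{eq:system} gives $|z^{(l)}|\lesssim Z\omega^l$.
The steps that meet $J$ have total length $O(1/\omega)$.
Using $\nabla\ham(0)=0$, we obtain
\begin{equation}\label{eq:sizes}
 \tau^{2\nu+1}\norm{G^{(2\nu+2)}}_1\lesssim Z^2(\tau\omega)^{2\nu+1}=\varepsilon^2\tau\omega,\qquad
 \norm{\Qbf y+\Sbf u}_{\tau,q}\lesssim Z\omega^{1/2}.
\end{equation}

\paragraph{Stored energy}
For $x\in[-\frac12,0]$ we have $\zeta(T+\tau x)=\varepsilon\tau^{d-1}\Pi_1(x)$.
Hence $\phi(x)=z(T+\tau x)/\varepsilon$ satisfies
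\[
 \phi'=\tau\,\frac{f(\varepsilon\phi)}{\varepsilon}+g(\varepsilon\phi)\big(\Pi'v+O(\tau)\big),\qquad \phi(0)=\Pi(0)Bv+O(\tau),
\]
where the first $O(\tau)$ is a polynomial in $x$ with coefficients of that size.
As $\tau\to0$, also $\varepsilon\to0$, and by induction each derivative of $\phi$ at $0$ tends to that of $\Pi Bv$.
Consequently,
\[
 \varepsilon^{-2}\tau^lG^{(l)}(T)\to\tfrac12\,v\tp B\tp PBv\;(\Pi^2)^{(l)}(0).
\]
By~\eqref{eq:EM} with $M=2\nu+1$ and~\eqref{eq:sizes},
\begin{equation}\label{eq:stored}
 \varepsilon^{-2}\qsum{\dot G}_q\to\tfrac12\,v\tp B\tp PBv\;\Lcal(\Pi^2)<0.
\end{equation}
This limit does not depend on~$K$.

\paragraph{Dissipated energy}
If $\rho=\infty$, then $w=0$.
Otherwise, we claim that $|w|\lesssim Z\omega^{1-\rho}$ on $J$ and $|w|\lesssim Z\omega^{1/2-\rho}$ outside~$J$.
In case~(A), this is~\eqref{eq:pulse}.
In case~(B), the additional terms are $O(Z^2\omega)$ on $J$ and $O(Z^2)$ outside~$J$, and $Z\le\omega^{-\rho}$.
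In case~(C), $w$ is $O(Z^\kappa)$ on $J$ and $O(Z^{2\kappa})$ outside~$J$, and we have $Z^{\kappa-1}\le\omega^{1-\rho}$ and $Z^\kappa\le\omega^{-1/2}$.
This proves the claim, and so
\[
 \norm{w}_{\tau,q}^2\lesssim Z^2\omega^{1-2\rho}=\varepsilon^2K^{-(2\nu+2\rho-1)}.
\]
In view of~\eqref{eq:stored}, we can fix $K$ so large that, for small~$\tau$,
\[
 \qsum{s(u,y)}_q=\qsum{\dot G}_q+\norm{w}_{\tau,q}^2\le-c\varepsilon^2.
\]

\paragraph{Conclusion}
Let $y_{ij}=y(t_{ij})+e_{ij}$ be the outputs of a dissipative discretization for this input.
Summing~\eqref{eq:discrete} and using~\eqref{eq:shift} and~\eqref{eq:sizes}, we find
\[
 0\le-c\varepsilon^2+CZ\omega^{1/2}\norm{e}_{\tau,q}+|\Qbf|\,\norm{e}_{\tau,q}^2.
\]
Since $\varepsilon\le Z\omega^{1/2}$, this forces
$\norm{e}_{\tau,q}\gtrsim\varepsilon^2/(Z\omega^{1/2})=\alpha\tau^{2\nu}\omega^{2\nu-1-r}$.
By~\eqref{eq:taup}, the right-hand side is a constant multiple of~$\tau^p$.
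\end{proof}

\section{Time discretization of optimal order}\label{sec:scheme}

Throughout this section, the sampling rule is the Gauss rule.
It integrates polynomials of degree $2\nu-1$ exactly, so~\eqref{eq:beta} gives $\beta_1=\dots=\beta_{2\nu-1}=0$.

\subsection{Construction of the scheme}

We start from a predictor of order $r$ and shift its output in the direction that increases the supply.
Keeping an energy account and adding damping when it runs low is an idea of Hannaford and Ryu~\cite{hannaford02}.
Here the damping is applied in advance, and in an amount that matches Theorem~\ref{thm:barrier}.
For a parameter $K\ge1$, let
\[
 \vartheta=\frac{2\nu-1}{r}<1,\qquad a_*=\Omega^{-r},\qquad \psi_0=\frac1{1+|\Qbf|},
\]
and define the nonincreasing function
\begin{equation}\label{eq:psi}
 \psi(a)=\min\Big\{\psi_0,\ \frac{K}{a^2}\big(\tau^{2\nu}\min\{a,a_*\}^{2-\vartheta}+\tau^ra\big)\Big\},\qquad\psi(0)=\psi_0.
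\end{equation}

\begin{scheme}[predictor with advance damping]\label{scheme}
Fix $K\ge1$ and an integer $\Lambda\ge1$.
Set $z_0=0$, $a_0=V_0=0$, and $u_{ij}=0$ for $i<0$.
Step $i$ consists of the following operations.
\begin{enumerate}[(i)]
\item Let $\hat u$ be the polynomial of degree less than $r$ with the values $u_{i-l\Lambda,1}$ at $t_{i-l\Lambda,1}$ for $l=0,\dots,r-1$.
On $[t_i,t_{i+1}]$, obtain $\tilde u$ by adding to $\hat u$ the polynomial of degree less than $\nu$ for which $\tilde u(t_{ij})=u_{ij}$ for all~$j$.
\item Solve $\dot{\tilde z}=f(\tilde z)+g(\tilde z)\tilde u$ with $\tilde z(t_i)=z_i$.
Set $z_{i+1}=\tilde z(t_{i+1})$ and $\tilde y_{ij}=h(\tilde z(t_{ij}))+k(\tilde z(t_{ij}))u_{ij}$.
\item With $\eta_{ij}=\Qbf\tilde y_{ij}+\Sbf u_{ij}$ and $a_{i+1}=(a_i^2+\tau\sum_jb_j|\eta_{ij}|^2)^{1/2}$, set
\begin{align*}
 y_{ij}&=\tilde y_{ij}+\psi(a_{i+1})\,\eta_{ij},\\
 V_{i+1}&=\min\Big\{V_i+\tau\sum_jb_js(u_{ij},y_{ij}),\ \ham(z_{i+1})+K\tau^{2\nu}\Big\}.
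\end{align*}
\item If $V_{i+1}<\frac12\ham(z_{i+1})$, overwrite these results by $y_{ij}=k(0)u_{ij}$, $z_{i+1}=z_i$, and $V_{i+1}=V_i$.
\end{enumerate}
\end{scheme}

Operation~(iv) is a safeguard for inputs outside~$\Ucal_r$.

\begin{theorem}[dissipativity and order]\label{thm:upper}
Let Assumptions~\ref{as:system} and~\ref{as:damping} hold, let $r\ge2\nu$, and use the Gauss rule.
Then Scheme~\ref{scheme} is a dissipative discretization with $V_i\ge\frac12\ham(z_i)$ for arbitrary inputs.
There are $\Lambda$ and $K$ such that, for all sufficiently small $\tau$ and all $u\in\Ucal_r$, the safeguard is never used and
\begin{gather*}
 \norm{(y_{ij}-y(t_{ij}))_{ij}}_{\tau,q}\lesssim\tau^p+\tau^r|\log\tau|^{1/2},\\
 \max_i|z_i-z(t_i)|\lesssim\tau^r,\qquad \max_i|V_i-\ham(z_i)|\lesssim\tau^{2\nu}.
\end{gather*}
In particular, $\Ecal_r(\tau)\asymp\tau^p$ if $p<r$, and $\tau^r\lesssim\Ecal_r(\tau)\lesssim\tau^r|\log\tau|^{1/2}$ if $p\ge r$.
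\end{theorem}

\subsection{Analysis of the scheme}

The first lemma states that a trajectory which has dissipated little energy has small derivatives.

\begin{lemma}\label{lem:small}
Let Assumptions~\ref{as:system} and~\ref{as:damping} hold.
Let $u\in\Ucal_r$ and $\omega>0$, and take all norms on $(0,t)$ for some $t\le T$.
Suppose that $\norm{u}_2\le\omega^{-r}$, or that $\rho<\infty$ and $\norm{w}_2\le\omega^{-r-\rho}$.
Then
\[
 \norm{z^{(l)}}_\infty\lesssim\omega^{l-r-1/2},\qquad l=1,\dots,r.
\]
\end{lemma}

\begin{proof}
The derivatives are uniformly bounded, so we may assume that $\omega$ is large.
Differentiating~\eqref{eq:system} gives
\begin{equation}\label{eq:zl}
 |z^{(l)}|\lesssim|z|+|u|+\dots+|u^{(l-1)}|.
\end{equation}
Under the first hypothesis, $\norm{z}_\infty\lesssim\omega^{-r}$ by~\eqref{eq:gronwall}, and $\norm{u^{(l)}}_\infty\lesssim\omega^{l+1/2-r}$ for $l<r$ by~\eqref{eq:interp}.
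This proves the claim.

Under the second hypothesis, we may assume $u\ne0$ and write $Z=\norm{\Ical u}_\infty=\gamma^{-r-1/2}$.
Applying~\eqref{eq:interp} to $\Ical u$ yields
\begin{equation}\label{eq:ul}
 \norm{u^{(l)}}_\infty\lesssim\gamma^{l+1/2-r},\qquad l=0,\dots,r-1.
\end{equation}
Suppose first that $Z\le Z_0$ for a small constant~$Z_0$.
Then $\mu=\norm{u}_\infty\lesssim\gamma Z$ is small.
Integration by parts gives
\begin{equation}\label{eq:volterra}
 z\lin(t)=B(\Ical u)(t)+\int_0^tAe^{A(t-\theta)}B(\Ical u)(\theta)\,\mathrm d\theta,
\end{equation}
and~\eqref{eq:gronwall} gives $\norm{z-z\lin}_\infty\lesssim\mu\norm{z}_1$.
Hence, for $b\in[1,\infty]$,
\begin{equation}\label{eq:perturb}
 \norm{z}_b\lesssim\norm{\Ical u}_b,\qquad
 \norm{z-z\lin}_b+\norm{w-w\lin}_b\lesssim\mu\norm{\Ical u}_b.
\end{equation}
If $\rho=0$, then~\eqref{eq:leftinverse} and~\eqref{eq:perturb} give $\norm{w}_2\gtrsim\norm{u}_2\gtrsim Z$, and the first part applies with $c\omega$ in place of~$\omega$.
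For $\rho\ge1$ we show
\begin{equation}\label{eq:coercive}
 \norm{w}_2\gtrsim\gamma^{-r-\rho}.
\end{equation}

In cases (A) and~(B), apply~\eqref{eq:interp} to $\Ical^\rho u$ with $l=\rho-1$ and $M=r+\rho$.
This gives $Z\lesssim\lambda^{\rho-1/2}\norm{\Ical^\rho u}_2+\lambda^{-r-1/2}$.
Taking for $\lambda$ a large multiple of $\gamma$ and using~\eqref{eq:leftinverse}, we get $\norm{w\lin}_2\gtrsim\gamma^{-r-\rho}$.
In case~(A), $w=w\lin$.
In case~(B), $\norm{w-w\lin}_2\lesssim\mu Z\lesssim\gamma^{-2r}$, which is negligible because $\rho<r$ and $\gamma$ is large.

In case~(C), multiply~\eqref{eq:volterra} by $B\tp P$.
Since $B\tp PB$ is invertible, the result is a Volterra equation of the second kind for~$\Ical u$.
Together with~\eqref{eq:perturb}, it gives
\[
 \norm{\Ical u}_{2\kappa}\lesssim\norm{B\tp Pz\lin}_{2\kappa}
 \lesssim\norm{g(z)\tp\nabla\ham(z)}_{2\kappa}+\mu\norm{\Ical u}_{2\kappa},
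\]
and the last term can be absorbed.
The function $\Ical u$ starts at zero and has Lipschitz constant~$\mu$, so $|\Ical u|\ge Z/2$ on an interval of length $Z/(2\mu)\gtrsim1/\gamma$.
Thus $\norm{w}_2^2\gtrsim\norm{\Ical u}_{2\kappa}^{2\kappa}\gtrsim Z^{2\kappa}/\gamma=\gamma^{-2r-2\rho}$.

This proves~\eqref{eq:coercive}.
It implies $\gamma\gtrsim\omega$, and the claim follows from~\eqref{eq:zl}, \eqref{eq:ul}, and $\norm{z}_\infty\lesssim Z$.
Finally, if $Z>Z_0$, we apply the lower bounds for $\norm{w}_2$ at an earlier time at which $Z=Z_0$.
They give $\norm{w}_2\gtrsim1$, which is impossible for large~$\omega$.
\end{proof}

Next, we bound the energy that the predictor lacks.
Consider Scheme~\ref{scheme} without the safeguard, so that $\tilde z$, $\tilde y$, and $a_N=\norm{\eta}_{\tau,N}$ do not depend on~$K$, and define the \emph{deficit}
\[
 \Delta_N=\tfrac12\ham(z_N)-\qsum{s(u,\tilde y)}_N.
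\]

\begin{lemma}\label{lem:deficit}
Under the assumptions of Theorem~\ref{thm:upper}, there is $\Lambda$ such that, for small~$\tau$, all $u\in\Ucal_r$, and all $N\le q$,
\begin{gather}
 \norm{\tilde z-z}_\infty+\max_{i,j}|\tilde y_{ij}-y(t_{ij})|\lesssim\tau^r,\qquad a_N\lesssim1,\label{eq:predictor}\\
 \Delta_N\le\psi_0a_N^2,\label{eq:rough}\\
 \Delta_N\lesssim\tau^{2\nu}\min\{a_N,a_*\}^{2-\vartheta}+\tau^ra_N.\label{eq:fine}
\end{gather}
\end{lemma}

\begin{proof}
All $L^b$ norms are taken on $(0,t_N)$.
Until $\Lambda$ is fixed, implied constants do not depend on it, but the smallness of $\tau$ may.

\paragraph{Accuracy}
Let $m_i$ be the largest norm of an input sample used in step~$i$.
The nodes of $\hat u$ have spacing $\Lambda\tau$, so on $[t_i,t_{i+1}]$ we have
\[
 |\tilde u|\lesssim m_i,\qquad|\dot{\hat u}|\lesssim\frac{m_i}{\Lambda\tau},\qquad
 |u-\tilde u|\lesssim(\Lambda\tau)^{r-1/2}\norm{u^{(r)}}_{L^2(t_{i+1}-r\Lambda\tau,\,t_{i+1})}.
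\]
The last bound follows from Taylor's formula, because the reconstruction reproduces polynomials of degree less than~$r$.
Each sample is used in at most $r$ steps.
Summation therefore gives
\begin{equation}\label{eq:reconstruction}
 \norm{\tilde u}_2^2\lesssim\tau\sum_{i<N}m_i^2\lesssim\norm{u}_{\tau,N}^2,\qquad
 \norm{u-\tilde u}_2\lesssim(\Lambda\tau)^r\norm{u^{(r)}}_2.
\end{equation}
By Gr\"onwall's lemma, $\norm{\tilde z-z}_\infty\lesssim(\Lambda\tau)^r$, so $\tilde z$ stays in a fixed compact set, and $\norm{\tilde z}_\infty\lesssim\norm{u}_{\tau,N}$.
This proves~\eqref{eq:predictor} once $\Lambda$ is fixed.
Assumption~\ref{as:system}(ii) gives
$|u_{ij}|\lesssim|\eta_{ij}|+|\tilde z(t_{ij})|\lesssim|\eta_{ij}|+\norm{u}_{\tau,i+1}$.
Squaring, summing, and applying the discrete Gr\"onwall lemma, we obtain
\begin{equation}\label{eq:ua}
 \norm{u}_{\tau,N}\lesssim a_N.
\end{equation}

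\paragraph{First bound for the deficit}
Let $R_i$ be the error of the Gauss rule for the integral of $\nabla\ham(\tilde z)\tp(f(\tilde z)+g(\tilde z)\tilde u)$ over step~$i$.
By~\eqref{eq:balance}, we have $\Delta_N\le\sum_{i<N}|R_i|$.
Replacing $\tilde z$ by $z_i$ changes the integrand by $O(\tau(|z_i|+m_i)^2)$.
After this replacement, only the quadrature error of $\tilde u$ remains, with a coefficient $O(|z_i|)$.
It equals the quadrature error of~$\hat u$, which is $O(\tau m_i/\Lambda)$.
Hence
\[
 \Delta_N\lesssim(\tau+\Lambda^{-1})\,\tau\sum_{i<N}(|z_i|+m_i)^2\lesssim(\tau+\Lambda^{-1})\,a_N^2.
\]
We fix $\Lambda$ so large that~\eqref{eq:rough} holds for small~$\tau$.

\paragraph{Second bound for the deficit}
Write $a=a_N$.
For $a\le\tau^r$, \eqref{eq:fine} follows from~\eqref{eq:rough}, so let $a>\tau^r$.
The estimates~\eqref{eq:reconstruction} apply to $w$ as well as to~$u$.
With~\eqref{eq:ua}, they give
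\begin{equation}\label{eq:sampling}
 \norm{u}_2\lesssim a,\qquad \norm{w}_{\tau,N}^2\ge c\norm{w}_2^2-C\tau^{2r}.
\end{equation}
By~\eqref{eq:shift}, \eqref{eq:predictor}, and $|z_N|\lesssim a$, replacing the predictor by the exact solution changes $\Delta_N$ by $O(\tau^ra)$.
Thus
\begin{equation}\label{eq:deficit-exact}
 \Delta_N\le\tfrac12G(t_N)-\qsum{\dot G}_N-c\norm{w}_2^2+C\tau^ra.
\end{equation}

Call $\omega$ admissible if $1\lesssim\omega\lesssim1/\tau$ and $\omega$ satisfies one of the hypotheses of Lemma~\ref{lem:small}.
By~\eqref{eq:sampling}, $\omega=ca^{-1/r}$ is admissible.
By the chain rule, $G^{(l)}-\nabla\ham(z)\tp z^{(l)}$ is a sum of products of at least two derivatives of~$z$, of total order~$l$, with bounded coefficients.
For admissible~$\omega$, Lemma~\ref{lem:small} therefore gives
\begin{equation}\label{eq:chain}
 |G^{(l)}-\nabla\ham(z)\tp z^{(l)}|\lesssim\omega^{l-2r-1},\qquad l=2,\dots,r+1.
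\end{equation}
Taking $l=r+1$ and $\omega=ca^{-1/r}$, and using $\norm{z}_\infty\lesssim a$, we find $\norm{G^{(r+1)}}_1\lesssim a$.
Since $\ham$ is smooth and nonnegative, $|\nabla\ham|^2\lesssim\ham$ on compact sets.
So~\eqref{eq:EM} with $M=r$, Lemma~\ref{lem:small}, and~\eqref{eq:chain} yield
\begin{align*}
 |\qsum{\dot G}_N-G(t_N)|
 &\le C\sum_{l=2\nu}^{r-1}(\tau\omega)^l\big(G(t_N)^{1/2}\omega^{-r-1/2}+\omega^{-2r-1}\big)+C\tau^ra\\
 &\le\tfrac12G(t_N)+C(\tau\omega)^{2\nu}\omega^{-2r-1}+C\tau^ra.
\end{align*}
Inserting this into~\eqref{eq:deficit-exact}, we have, for every admissible~$\omega$,
\begin{equation}\label{eq:master}
 \Delta_N\le C\tau^{2\nu}\omega^{2\nu-2r-1}-c\norm{w}_2^2+C\tau^ra.
\end{equation}

The choice $\omega=ca^{-1/r}$ gives $\Delta_N\lesssim\tau^{2\nu}a^{2-\vartheta}+\tau^ra$.
If $\rho=\infty$, then $a\lesssim1=a_*$ and~\eqref{eq:fine} follows.
If $\rho<\infty$, we also use $\omega=\min\{\norm{w}_2^{-1/(r+\rho)},1/\tau\}$, which is admissible.
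If this number is $1/\tau$, the first term in~\eqref{eq:master} is $C\tau^{2r+1}\lesssim\tau^ra$.
Otherwise, the first two terms add up to
\[
 \omega^{-2r-2\rho}\big(C(\omega/\Omega)^{2\nu+2\rho-1}-c\big).
\]
This is negative unless $\omega\gtrsim\Omega$.
In the latter case, the first term in~\eqref{eq:master} is at most $C\tau^{2\nu}\Omega^{2\nu-2r-1}=C\tau^{2\nu}a_*^{2-\vartheta}$.
This proves~\eqref{eq:fine}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Operation~(iii) satisfies~\eqref{eq:discrete} by definition.
So does the safeguard, since $s(u,k(0)u)=|W(0)u|^2\ge0$ by~\eqref{eq:balance}.
The bound $V_i\ge\frac12\ham(z_i)$ follows by induction.
Now let $u\in\Ucal_r$, take $\Lambda$ from Lemma~\ref{lem:deficit}, and run the scheme without the safeguard.
We write $S_N=\qsum{(s(u_{ij},y_{ij}))_{ij}}_N$ for its total supply.

\paragraph{Storage}
For large~$K$, Lemma~\ref{lem:deficit} gives $\Delta_N\le\psi(a_N)a_N^2$.
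Since $\psi\le\psi_0$, identity~\eqref{eq:shift} shows that
$s(u_{ij},y_{ij})\ge s(u_{ij},\tilde y_{ij})+\psi(a_{i+1})|\eta_{ij}|^2$.
As $\psi$ is nonincreasing, we obtain
\begin{equation}\label{eq:total}
 S_N\ge\qsum{s(u,\tilde y)}_N+\psi(a_N)a_N^2\ge\tfrac12\ham(z_N).
\end{equation}
Moreover, $s(u_{ij},y_{ij})\ge\dot G(t_{ij})-C\tau^r$ by~\eqref{eq:predictor}.
Using~\eqref{eq:EM} with $M=2\nu$, we get for $0\le N'\le N$
\begin{equation}\label{eq:increment}
 S_N-S_{N'}\ge\ham(z_N)-\ham(z_{N'})-C\tau^{2\nu},
\end{equation}
where $C$ does not depend on~$K$.
We may assume $K\ge C$.
By the recursion in~(iii), $V_N$ is the minimum of $S_N$ and the numbers
$\ham(z_{N'})+K\tau^{2\nu}+S_N-S_{N'}$ with $1\le N'\le N$.
The latter are at least $\ham(z_N)$ by~\eqref{eq:increment}.
Hence~\eqref{eq:total} gives $V_N\ge\frac12\ham(z_N)$, and the safeguard is never used.
Estimate~\eqref{eq:increment} with $N'=0$ also gives $|V_N-\ham(z_N)|\le K\tau^{2\nu}$.

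\paragraph{Order}
By~\eqref{eq:predictor}, it remains to bound the added damping term.
Its squared norm is
\[
 \sum_{i<q}\psi(a_{i+1})^2(a_{i+1}^2-a_i^2)\le2\int_0^{a_q}\psi(a)^2a\,\mathrm da.
\]
The interval $(0,\tau^r)$ contributes $O(\tau^{2r})$.
Since $a_q\le C$ and $\vartheta<1$, the remaining part is bounded by a multiple of
\[
 \tau^{2r}\int_{\tau^r}^C\frac{\mathrm da}{a}
 +\tau^{4\nu}\int_0^\infty\frac{\min\{a,a_*\}^{4-2\vartheta}}{a^3}\,\mathrm da
 \lesssim\tau^{2r}|\log\tau|+\tau^{4\nu}a_*^{2-2\vartheta}.
\]
By~\eqref{eq:taup}, $\tau^{2\nu}a_*^{1-\vartheta}=\tau^p$.
The statements on $\Ecal_r$ follow with Theorem~\ref{thm:barrier}.
\end{proof}

\begin{remark}[scope of the barrier]
Two features of Definition~\ref{def:scheme} are essential.
First, a scheme at rest has no energy to give away.
This holds whenever the discrete storage is nonnegative and vanishes at rest.
If an initial credit $V_0=K\tau^{2\nu}$ is granted, then~\eqref{eq:increment} shows that $\psi=0$ suffices, and the order is~$r$.
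Second, inputs and outputs are sampled in the same way, as is natural when the output of one component is the input of another.
With different rules the barrier can disappear: for $\dot z=u$, $y=z$, the step averages of $u$ and the trapezoidal means of $y$ satisfy the power balance exactly.
\end{remark}

\section{Examples}\label{sec:examples}

All systems below start at rest.
In each of them, Assumption~\ref{as:system} is verified by inspection.

\begin{example}[pendulum]\label{ex:pendulum}
Consider
\[
 \dot z_1=z_2,\qquad\dot z_2=-g_0\sin z_1-\delta z_2^{2\kappa-1}+u,\qquad y=z_2,
\]
with $g_0>0$, $\delta\ge0$, and $\ham=g_0(1-\cos z_1)+\frac12z_2^2$.
For $s(u,y)=yu$, we have $\ell=\sqrt\delta\,z_2^\kappa$, $W=0$, and $g\tp\nabla\ham=z_2$.
Without friction, case~(D) applies and $p=2\nu$.
For linear friction, i.e., $\delta>0$ and $\kappa=1$, case~(B) applies with $\rho=1$.
For cubic friction, i.e., $\delta>0$ and $\kappa=2$, case~(C) applies with $\rho=r+\frac32$, and
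\[
 p=\frac{3\nu(r+1)}{r+\nu+1}.
\]
The first and the third system have the same linearization, but different optimal orders for every $r>2\nu$.
For general $\kappa\ge2$, the number $p$ increases to the finite limit $\nu(2\kappa-1)/(\kappa-1)$ as $r\to\infty$.
\end{example}

\begin{example}[test problems of~{\cite[Sec.~4]{karsai26}}]
There, the pendulum with linear friction is equipped with the supply rate $yu-\delta y^2$, for which it is lossless.
The PI controller with $k_I>0$ is also lossless for its supply rate.
For these two problems, no dissipative scheme with one sample per step has an output order above two.
The optimal control problem is linear with
$\Xi(\lambda)=2^{-1/2}((\lambda-0.1)^2+1)^{-1}$, so $\rho=2$.
The synthetic problem is scalar with $W=0$ and $LB\ne0$, so case~(B) applies with $\rho=1$.
\end{example}

Table~\ref{tab} lists the resulting orders.
In its last column $p<r$, so the optimal error is of exact size~$\tau^p$.

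\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
system & $\rho$ & $p$ & $\nu=1$, $r=10$\\
\hline
lossless pendulum, PI controller & $\infty$ & $2\nu$ & $2$\\
passive pendulum, cubic friction & $r+\frac32$ & $\frac{3\nu(r+1)}{r+\nu+1}$ & $11/4$\\
optimal control problem & $2$ & $\frac{2\nu(r+4)}{2\nu+3}$ & $28/5$\\
passive pendulum, linear friction & $1$ & $\frac{2\nu(r+2)}{2\nu+1}$ & $8$\\
synthetic problem & $1$ & $\frac{2\nu(r+2)}{2\nu+1}$ & $8$\\
\hline
\end{tabular}
\caption{Damping index and critical order. The optimal order is $\min\{r,p\}$.}
\label{tab}
\end{table}

\section{Concluding remarks}

Under Assumptions~\ref{as:system} and~\ref{as:damping}, we have determined the best worst-case order that the outputs of an exactly dissipative discretization can have, starting from rest.
It is limited by short pulses whose samples return more energy than they received, and it depends on how strongly the system damps such pulses.

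Several questions remain.
For $p\ge r$, our bounds differ by the factor $|\log\tau|^{1/2}$.
Nonlinear systems with $\rho\lin\ge r$ are covered only in cases (C) and~(D).
Finally, Scheme~\ref{scheme} relies on exact local solutions and on a known bound for the input, and it would be useful to reach the same order with an efficient scheme that needs neither.

\appendix
\section{Summation and interpolation formulas}\label{app}

\paragraph{Euler--Maclaurin formula}
Let $M\ge1$, and let $G\in W^{M+1,1}(-\infty,t_N)$ vanish for $t\le0$.
Then, with $\beta_l$ from~\eqref{eq:beta},
\begin{equation}\label{eq:EM}
 \Big|\qsum{\dot G}_N-\sum_{l=0}^{M-1}\beta_l\tau^lG^{(l)}(t_N)\Big|\lesssim\tau^M\norm{G^{(M+1)}}_1.
\end{equation}
Indeed, let $\mathsf B_l$ be the Bernoulli polynomials and $\overline{\mathsf B}_l$ their $1$-periodic extensions.
The Euler--Maclaurin formula with offset $\theta\in[0,1]$, cf.~\cite[App.~D]{sidi03}, reads
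\[
 \tau\sum_{i<N}\dot G(t_i+\theta\tau)=\sum_{l=0}^M\frac{\mathsf B_l(\theta)}{l!}\tau^lG^{(l)}(t_N)
 -\frac{\tau^M}{M!}\int_0^{t_N}\overline{\mathsf B}_M\Big(\theta-\frac t\tau\Big)G^{(M+1)}(t)\,\mathrm dt.
\]
We average over $\theta=c_j$ with the weights~$b_j$, and use $\beta_l=\sum_jb_j\mathsf B_l(c_j)/l!$ and $|G^{(M)}(t_N)|\le\norm{G^{(M+1)}}_1$.

\paragraph{Interpolation inequality}
For $x\in H^M(-\infty,t)$, $0\le l<M$, and $\lambda>0$,
\begin{equation}\label{eq:interp}
 \norm{x^{(l)}}_\infty\lesssim\lambda^l\min\big\{\norm{x}_\infty,\ \lambda^{1/2}\norm{x}_2\big\}+\lambda^{l+1/2-M}\norm{x^{(M)}}_2,
\end{equation}
with a constant depending only on~$M$.
This is the Sobolev inequality
$\norm{x^{(l)}}_{L^\infty(0,1)}\lesssim\norm{x}_{L^2(0,1)}+\norm{x^{(M)}}_{L^2(0,1)}$,
rescaled to intervals of length~$1/\lambda$.

\end{document}
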